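# Ramsey Tests and Formal Consistency: What a Logic Can Express about Epistemic Entrenchment

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the paraconsistent belief revision system AGM∘, the object language records a fact about belief change: the sentence $\circ\alpha$ marks a belief $\alpha$ as one that cannot be given up. The Ramsey test attempts something similar for conditionals, and is known to fail. We determine which facts of this kind can be recorded. By a *test* we mean any Boolean condition on the outcomes of single contractions, each possibly preceded by an expansion, that involves only Boolean combinations of some given sentences.

Consider a finitary, structural, supraclassical logic with the deduction theorem and an entrenchment-based contraction on all its theories. We prove that, if some non-Boolean formula is accepted exactly when a test holds, then the logic is a Logic of Formal Inconsistency for definable connectives $\neg$ and $\circ$, and the contraction satisfies the AGM∘ postulates. Moreover, every such formula is equivalent to a conjunction of implications $\chi\to\psi$ and $\chi\to\circ\psi$ with $\chi,\psi$ Boolean. Letting tests read numerical degrees of entrenchment yields only a chain of consistency operators.

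We then drop structurality and entrenchment, and work with families of belief sets closed under expansion. There, a test either puts a finite bound on the agent's ignorance or is supported by one of twelve explicit agents, and it is decidable which case holds.

## 1. Introduction

The *Logics of Formal Inconsistency* (**LFI**s) are paraconsistent logics in which a consistency operator $\circ$ marks the sentences that obey explosion [4]. Testa, Coniglio and Ribeiro [21] gave this operator an epistemic reading. In their system AGM∘, a belief $\alpha$ resists contraction when $\circ\alpha$ is also believed. Coniglio, Figallo and Testa [6] proposed to identify these beliefs with the most entrenched ones, and introduced the self-extensional logic **RCbr** for that purpose, building on [5]. They close by asking how the acceptance of consistency relates to the strength of a belief.

This proposal makes a belief set describe part of its own entrenchment. Other proposals of that kind have fared badly. Gärdenfors [10] showed that a conditional accepted exactly when its consequent is believed after revising by its antecedent trivializes the AGM theory [1]. Triviality was then proved for weaker versions of this *Ramsey test* [11] and for reflective modalities [9]; see also [14, 18]. On the other hand, Pais and Jackson [17] found a version of the test that is consistent with AGM. Russell and Hawthorne [19] give general sufficient conditions for triviality, but we know of no classification of all tests. So it has been unclear whether $\circ$ is one among many connectives that reflect belief change, or an exception.

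We give such a classification for tests that inspect single contractions, possibly after an expansion, on Boolean combinations of their arguments. The first result concerns the setting of [6], where the logic is structural and every theory is a belief set. For entrenchment-based contraction, *the consistency operator is essentially the only non-Boolean connective that a test can define* (Theorem 5.3). No paraconsistent connective is assumed. The **LFI** axioms, replacement for $\neg$ and $\circ$, and the AGM∘ postulates are all derived. Theorem 5.2 treats arbitrary conditions on degrees of entrenchment, and finds only a linearly ordered family of such operators. As a by-product we identify the logics in which the proposal of [6] can be carried out. They are those in which strong acceptance obeys the modal logic **KT**, and **RCbr** is not among them (Corollary 5.6).

The second result concerns Gärdenfors' setting, where nothing is assumed about substitution and the belief sets need only be closed under expansion. More tests survive there. Theorem 6.4 shows that a test allows unbounded ignorance if and only if it is supported by one of twelve explicit agents. In this sense, triviality is decidable for all our tests at once. The proof uses the dual Ramsey theorem of Graham and Rothschild [13].

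## 2. Formal Background

We use a countable propositional language with infinitely many variables. It contains $\wedge,\vee,\to,\bot$, and may contain any other connectives. Put ${\sim}\alpha:=\alpha\to\bot$ and $\top:={\sim}\bot$. A formula is *Boolean* if it uses only $\wedge,\vee,\to,\bot$. A *logic* is a Tarskian, finitary consequence relation $\vdash$, with $\nvdash\bot$, that satisfies:

- **Structurality:** $\Gamma\vdash\alpha$ implies $\sigma[\Gamma]\vdash\sigma\alpha$ for every substitution $\sigma$.
- **Supraclassicality:** all classical consequences between Boolean formulas hold.
- **Deduction:** $\Gamma,\alpha\vdash\beta$ iff $\Gamma\vdash\alpha\to\beta$.

We write $\alpha\equiv\beta$ for interderivability. Replacement is not assumed.

A *belief set* is a set closed under $\vdash$, and $K_\bot$ is the trivial one. The *expansion* $K+\alpha$ is $Cn(K\cup\{\alpha\})$. A sentence $\alpha$ is *compatible* with $K$ if ${\sim}\alpha\notin K$. Two sentences that belong to the same non-trivial belief sets are equivalent.

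A logic is an **LFI** for primitive or defined connectives $\neg,\circ$ if $p,\neg p,\circ p\vdash\bot$, while no two of these three premises entail $\bot$. The logic **mbCciw** adds to positive classical logic the axioms
$$\alpha\vee\neg\alpha,\qquad \circ\alpha\to(\alpha\to(\neg\alpha\to\beta)),\qquad \circ\alpha\vee(\alpha\wedge\neg\alpha).$$
The logic **RCbr** further adds $\alpha\leftrightarrow\neg\neg\alpha$ and replacement. In these logics we regard $\bot$ as a constant equivalent to $p\wedge\neg p\wedge\circ p$.

**Definition 2.1.** A *contraction* is an operation $\div$ with $K_\bot\div\alpha=K_\bot$ that satisfies:

- **(÷closure)** $K\div\alpha$ is a belief set.
- **(÷inclusion)** $K\div\alpha\subseteq K$.
- **(÷vacuity)** If $\alpha\notin K$ then $K\div\alpha=K$.
- **(÷recovery)** $K\subseteq(K\div\alpha)+\alpha$.
- **(÷extensionality)** If $\alpha\equiv\beta$ then $K\div\alpha=K\div\beta$.

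A sentence $\alpha$ is *irrevocable* in $K$ if $\alpha\in K\div\alpha$. The contraction is *successful* if only theorems are irrevocable in non-trivial belief sets. It is an *AGM∘ contraction* if it satisfies:

- **(÷success)** If $\nvdash\alpha$ and $\circ\alpha\notin K$, then $\alpha\notin K\div\alpha$.
- **(÷failure)** If $\circ\alpha\in K$ then $K\div\alpha=K$.

Contractions that may fail were studied by Fermé and Hansson [8]. The presentation in [6] uses relevance in place of vacuity and recovery, and the two formulations are shown there to be interchangeable. *Revision* is defined by $K*\alpha:=(K\div{\sim}\alpha)+\alpha$.

**Definition 2.2.** Fix a linearly ordered *scale* $\Lambda$ with least element $0$ and greatest element $\infty\neq0$. An *entrenchment* for $K$ is a map $E_K$ from sentences to $\Lambda$ that gives equivalent sentences the same value and satisfies
$$E_K(\alpha\wedge\beta)=\min\{E_K(\alpha),E_K(\beta)\},\qquad E_K(\top)=\infty,\qquad E_K(\alpha)>0\ \text{ iff }\ \alpha\in K.$$
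We take $E_{K_\bot}$ to be constantly $\infty$. A contraction is *entrenchment-based* if every belief set $K$ has an entrenchment such that
$$(G\div)\qquad \beta\in K\div\alpha\quad\text{iff}\quad\beta\in K\ \text{ and }\ \big(E_K(\alpha)<E_K(\alpha\vee\beta)\ \text{ or }\ E_K(\alpha)=\infty\big).$$

**Remarks 2.3.** (1) Every countable chain embeds in $[0,\infty]$. So Definition 2.2 covers all entrenchment orderings of Gärdenfors and Makinson [12], even without their maximality postulate. It also covers Spohn's ranking functions [20]. No connection is assumed between the entrenchments of different belief sets.

(2) Condition $(G\div)$ always defines a contraction, by the usual argument [12]. Under it, $\alpha$ is irrevocable in $K$ iff $E_K(\alpha)=\infty$.

**Definition 2.4.** A *T-box* is a formula $\Box q$ in one variable such that $\alpha\equiv\beta$ implies $\Box\alpha\equiv\Box\beta$, and
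$$\Box q\vdash q,\qquad \vdash\Box\top,\qquad \Box(p\wedge q)\equiv\Box p\wedge\Box q.$$
It is *proper* if $q\nvdash\Box q$. Its associated connectives are $\neg q:={\sim}\Box q$ and $\circ q:=q\to\Box q$.

Thus a T-box is an operator obeying the laws of **KT**. The next fact is well known; see Marcos [16].

**Proposition 2.5.** *The connectives associated with a T-box satisfy replacement and the axioms of **mbCciw**, and $\Box q\equiv q\wedge\circ q$. If the T-box is proper, the logic is an **LFI** for them.*

**Proof.** The first sentence follows by classical reasoning from Definition 2.4. Properness says that $p,\neg p\nvdash\bot$. Substituting $\top$ and $\bot$ for $p$ shows, respectively, that $p,\circ p\nvdash\bot$ and $\neg p,\circ p\nvdash\bot$. ∎

## 3. Tests on belief sets

Fix $n\ge1$, and let $\chi,\varphi,\psi$ range over the Boolean formulas in $p_1,\dots,p_n$. A test takes as input a non-trivial belief set $K$ and a tuple of sentences $\vec\alpha=(\alpha_1,\dots,\alpha_n)$.

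**Definition 3.1.** A *contraction test* is a Boolean combination of conditions of the form
$$\psi(\vec\alpha)\in\big(K+\chi(\vec\alpha)\big)\div\varphi(\vec\alpha).$$
A *graded test* is an arbitrary condition on the values $E_{K+\chi(\vec\alpha)}(\psi(\vec\alpha))$.

A formula $O(p_1,\dots,p_n)$ *expresses* a test if, for every non-trivial belief set $K$ and all sentences $\vec\alpha$, we have $O(\vec\alpha)\in K$ iff the test holds of $K$ and $\vec\alpha$.

For an entrenchment-based contraction, every contraction test is a graded test by $(G\div)$.

**Example 3.2.** The following are contraction tests:

- the Ramsey test, "$\beta\in K*\alpha$";
- its variant "$\beta\in K*\alpha$ and $\beta\notin K*{\sim}\alpha$";
- the *counterfactual test*, "${\sim}\alpha\in K$ and $\beta\in K*\alpha$";
- "$\alpha$ is compatible with $K$", and "$\alpha$ is irrevocable in $K$";
- "$\alpha\notin K\div(\alpha\wedge\beta)$", which compares the entrenchment of $\alpha$ and $\beta$;
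- "$\beta\in(K+\alpha)\div{\sim}\alpha$", which uses the external order of expansion and contraction.

On a numerical scale, "$E_K(\alpha)\geq3$" and "$E_K(\alpha)=2E_K(\beta)$" are graded tests.

We now put tests in combinatorial form. A *partition* is a finite family $e=(e_x)_{x\in X}$ of sentences, called *cells*, such that $\vdash\bigvee_xe_x$ and $e_x,e_y\vdash\bot$ for $x\ne y$. Cells may be equivalent to $\bot$. Write $e_S:=\bigvee_{x\in S}e_x$. By Deduction, $K=\bigcap_x(K+e_x)$ for every belief set $K$.

A *ranking* on $X$ is a map $\rho:X\to\Lambda$ whose *base* $B(\rho):=\rho^{-1}(0)$ is non-empty. The ranking of a non-trivial $K$ on $e$ is $\rho(x):=E_K({\sim}e_x)$. Its base indexes the cells compatible with $K$. With $\min\emptyset=\infty$, we have
$$E_K(e_S)=\min_{x\notin S}\rho(x).$$
For a map $g:X\to Y$, the ranking of $K$ on the partition $(e_{g^{-1}(y)})_{y\in Y}$ is therefore
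$$(g_*\rho)(y):=\min_{g(x)=y}\rho(x).$$

Let $M=\{0,1\}^n$. For $x\in M$, let $m_x$ be the conjunction of literals in $p_1,\dots,p_n$ that is true exactly at $x$. The *cells of $\vec\alpha$* are the sentences $m_x(\vec\alpha)$. Given a partition $e$ and a map $f:X\to M$, let $\vec e^{\,f}$ be the tuple whose $i$-th entry is $e_{\{x\,:\,f(x)_i=1\}}$. Then $m_y(\vec e^{\,f})\equiv e_{f^{-1}(y)}$, so the ranking of $K$ on the cells of $\vec e^{\,f}$ is $f_*\rho$.

A graded test is *simple* if there is a set $\Phi$ of rankings on $M$ such that the test holds exactly when the ranking of $K$ on the cells of $\vec\alpha$ lies in $\Phi$. We identify the test with $\Phi$.

## 4. A decomposition property obtained by pooling belief sets

Throughout this section, every belief set of a logic is given an entrenchment, and $O$ expresses a simple test $\Phi$. We show that such a test can only examine the cells one at a time.

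The *signature* of a ranking $\rho$ on $X$ is the pair
$$[\rho]:=\big(B(\rho),\ \{f\in M^X: f_*\rho\notin\Phi\}\big).$$
Inclusions and unions of such pairs are taken componentwise. For $g:X\to Y$ put
$$g_*(B,F):=\big(g[B],\ \{f\in M^Y:fg\in F\}\big).$$
This operation preserves unions, respects composition of maps, and satisfies $g_*[\rho]=[g_*\rho]$. A signature is *realized* if it comes from the ranking of some non-trivial belief set on some partition.

**Lemma 4.1.** *If $t$ is realized, so is $g_*t$. If $t_1,t_2$ are realized signatures on the same set, so is $t_1\cup t_2$.*

**Proof.** The first claim follows by merging cells. For the second, let $X=\{1,\dots,k\}$ and $t_j=[\rho_j]$, where $\rho_j$ is the ranking of $K_j$ on a partition $e^j$. Take distinct variables $q_1,\dots,q_{k-1}$, and define a partition $d$ by
$$d_i=q_i\wedge\bigwedge_{h<i}{\sim}q_h\quad(i<k),\qquad d_k=\bigwedge_{h<k}{\sim}q_h.$$
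Let $\sigma_j$ substitute $e^j_i$ for $q_i$. Then $\sigma_jd_i\equiv e^j_i$ for all $i\le k$. By Structurality,
$$K:=\{\theta:\sigma_1\theta\in K_1\text{ and }\sigma_2\theta\in K_2\}$$
is a non-trivial belief set. Let $\rho$ be its ranking on $d$.

A cell $d_i$ is compatible with $K$ iff $e^j_i$ is compatible with $K_j$ for some $j$. Hence $B(\rho)=B(\rho_1)\cup B(\rho_2)$.

For $f\in M^X$, we have $f_*\rho\notin\Phi$ iff $O(\vec d^{\,f})\notin K$. This holds iff $O(\sigma_j\vec d^{\,f})\notin K_j$ for some $j$, that is, iff $f_*\rho_j\notin\Phi$ for some $j$. Thus $[\rho]=t_1\cup t_2$. ∎

We know nothing about how the pooled belief set ranks its cells, except that it ranks them linearly. This turns out to be enough.

**Proposition 4.2.** *Let $\rho$ be the ranking of a non-trivial belief set on a partition indexed by $X$, and let $\rho(b)=0$. For $x\in X$, let $\pi_x:X\to X$ fix $x$ and send every other point to $b$. Then, for every $f:X\to M$,*
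$$f_*\rho\in\Phi\quad\text{iff}\quad(f\pi_x)_*\rho\in\Phi\ \text{ for all }x\in X.$$

**Proof.** Let $t=[\rho]$. For $Z\subseteq X$, let $\pi_Z$ fix the points of $Z$ and send all others to $b$, and put $t_Z=(\pi_Z)_*t$. It suffices to prove that $t=\bigcup_{x\in X}t_{\{x\}}$.

For $N\geq2$, let $\iota_i:X\to X\times\{1,\dots,N\}$ be the map $x\mapsto(x,i)$, and put
$$u_N:=\bigcup_{i\le N}(\iota_i)_*t.$$
By Lemma 4.1, $u_N=[\tau]$ for some ranking $\tau$. In particular $\tau(b,i)=0$ for every $i$.

*Step 1: $t_Z\subseteq t$ for every $Z$.* Take $N=|X|+1$. For each $x$, choose an index $i$ minimizing $\tau(x,i)$. Some index $j$ is never chosen. Let $g(x,i)=x$, and let $g'$ agree with $g$ except that $g'(x,j)=\pi_Z(x)$.

Both $g_*\tau$ and $g'_*\tau$ vanish at $b$. For $x\ne b$, the fibre of $g'$ over $x$ is contained in that of $g$ and still contains the chosen minimizer. So $g_*\tau=g'_*\tau$, and
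$$t=g_*u_N=g'_*u_N=t\cup t_Z.$$

*Step 2: $t_Z\subseteq t_{\{z\}}\cup t_{Z\setminus\{z\}}$ for $z\in Z\setminus\{b\}$.* Take $N=2$. Exchanging the two copies if necessary, assume $\tau(z,1)\le\tau(z,2)$. Define
$$g(x,1)=g'(x,1)=\pi_{\{z\}}(x),\qquad g(x,2)=\pi_Z(x),\qquad g'(x,2)=\pi_{Z\setminus\{z\}}(x).$$
These maps differ only at $(z,2)$, which $g$ sends to $z$ and $g'$ sends to $b$. Both $g_*\tau$ and $g'_*\tau$ take the value $\tau(z,1)$ at $z$ and the value $0$ at $b$, so they coincide. Hence
$$t_{\{z\}}\cup t_Z=g_*u_2=g'_*u_2=t_{\{z\}}\cup t_{Z\setminus\{z\}}.$$

Starting from $t=t_X$ and removing the points other than $b$ one by one, Step 2 gives $t\subseteq\bigcup_xt_{\{x\}}$. Step 1 gives the converse. ∎

## 5. The connectives expressible over epistemic entrenchment

In the next two results, every belief set of a logic is again given an entrenchment. A *threshold* is a formula $\Box q$ that expresses the test "$E_K(\alpha)\in I$" for some $I\subseteq\Lambda\setminus\{0\}$ with $\infty\in I$. For instance, $q$ itself is a threshold. The following lemma justifies the name.

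**Lemma 5.1.** *(1) Every threshold is a T-box.*

*(2) If $\Box$ is a threshold, $\Box\alpha\in K$ and $E_K(\alpha)\le E_K(\beta)$, then $\Box\beta\in K$.*

*(3) For any two thresholds, $\Box q\vdash\Box'q$ or $\Box'q\vdash\Box q$.*

**Proof.** (1) Only the law for conjunction needs an argument. Let $K$ be non-trivial. If $\alpha\wedge\beta\notin K$, then neither $\Box(\alpha\wedge\beta)$ nor $\Box\alpha\wedge\Box\beta$ is in $K$. Otherwise, let $\rho$ be the ranking of $K$ on
$$e_b=\alpha\wedge\beta,\qquad e_1={\sim}\alpha\wedge\beta,\qquad e_2=\alpha\wedge{\sim}\beta,\qquad e_3={\sim}\alpha\wedge{\sim}\beta.$$
For $S\subseteq\{1,2,3\}$, apply Proposition 4.2 to the test expressed by $\Box$, with $f$ sending $S$ to $0$ and the other points to $1$. It gives
$$\min_{x\in S}\rho(x)\in I\quad\text{iff}\quad\rho(x)\in I\text{ for all }x\in S.$$
The sets $\{1,3\}$, $\{2,3\}$ and $\{1,2,3\}$ have minima $E_K(\alpha)$, $E_K(\beta)$ and $E_K(\alpha\wedge\beta)$. So $\Box(\alpha\wedge\beta)\in K$ iff $\Box\alpha,\Box\beta\in K$.

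(2) Here $E_K(\alpha\wedge\beta)=E_K(\alpha)$. So $\Box(\alpha\wedge\beta)\in K$, and (1) applies.

(3) Let $K=Cn(\{\Box p,\Box'q\})$. If $E_K(p)\le E_K(q)$, then (2) gives $\Box p,\Box'q\vdash\Box q$. Substituting $\top$ for $p$ gives $\Box'q\vdash\Box q$. The other case is symmetric. ∎

**Theorem 5.2.** *Let every belief set of a logic be given an entrenchment, on any scale. Up to equivalence, the formulas $O(p_1,\dots,p_n)$ that express graded tests are exactly the finite conjunctions of formulas*
$$\chi\to\Box\psi,$$
*where $\chi,\psi$ are Boolean and $\Box$ is a threshold. The thresholds are T-boxes and are linearly ordered by entailment.*

**Proof.** The last sentence is Lemma 5.1. Each such conjunction expresses a graded test, since $(\chi\to\Box\psi)(\vec\alpha)\in K$ iff $E_{K+\chi(\vec\alpha)}(\psi(\vec\alpha))\in I$.

Conversely, let $O$ express a graded test, and fix $b\in M$. If $K$ is non-trivial and $m_b(\vec\alpha)\in K$, then $K+\chi(\vec\alpha)$ is $K$ or $K_\bot$, according as $\chi$ is true or false at $b$. All the values read by the test are then determined by the ranking of $K$ on the cells of $\vec\alpha$. So
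$$O_b:=m_b\wedge O$$
expresses a simple test $\Phi_b$. It consists of the rankings with base $\{b\}$ for which these values satisfy the original test.

Let $\langle b\rangle$ be the ranking with value $0$ at $b$ and $\infty$ elsewhere. For $x\neq b$ and $\lambda>0$, let $\langle b,x,\lambda\rangle$ be obtained from $\langle b\rangle$ by giving $x$ the value $\lambda$. Put
$$I_{b,x}:=\{\lambda>0:\langle b,x,\lambda\rangle\in\Phi_b\}.$$
Apply Proposition 4.2 to $\Phi_b$, with $X=M$ and $f$ the identity. For non-trivial $K$ containing $m_b(\vec\alpha)$, we obtain
$$O(\vec\alpha)\in K\quad\text{iff}\quad\langle b\rangle\in\Phi_b\ \text{ and }\ E_K({\sim}m_x(\vec\alpha))\in I_{b,x}\text{ for all }x\ne b.\tag{1}$$

If $\langle b\rangle\notin\Phi_b$, then (1) gives $O_b\equiv\bot$.

Suppose that $\langle b\rangle\in\Phi_b$, so that $\infty\in I_{b,x}$ for every $x\neq b$. Define $\Box_{b,x}q:=O_b(\vec e^{\,f})$, where $e$ is the partition $(q,{\sim}q)$ and $f$ sends its two indices to $b$ and $x$ respectively. If $\alpha\notin K$, then $\Box_{b,x}\alpha\notin K$. If $\alpha\in K$ and $K$ is non-trivial, the ranking examined by $\Phi_b$ is $\langle b,x,E_K(\alpha)\rangle$. Hence $\Box_{b,x}$ is a threshold, with set $I_{b,x}$. By (1),
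$$O_b\equiv m_b\wedge\bigwedge_{x\ne b}\Box_{b,x}{\sim}m_x.$$

Since $O\equiv\bigwedge_b(m_b\to O_b)$, we conclude that
$$O\equiv\bigwedge_{b:\ \langle b\rangle\notin\Phi_b}(m_b\to\bot)\ \wedge\bigwedge_{b:\ \langle b\rangle\in\Phi_b}\ \bigwedge_{x\ne b}\big(m_b\to\Box_{b,x}{\sim}m_x\big).\tag{2}$$
This has the required form, because the identity is a threshold. ∎

By Proposition 2.5, every threshold not equivalent to the identity carries a paraconsistent negation and a consistency operator. For contraction tests there is at most one such threshold.

**Theorem 5.3.** *Let a logic have an entrenchment-based contraction $\div$ on all its belief sets. Suppose that some contraction test is expressed by a formula that is not equivalent to a Boolean formula. Then there is a proper T-box, unique up to equivalence, that expresses irrevocability. For its associated connectives $\neg$ and $\circ$:*

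1. *the logic is an **LFI** containing **mbCciw**, and $\neg$ and $\circ$ satisfy replacement;*
2. *$\div$ is an AGM∘ contraction;*
3. *up to equivalence, the formulas that express contraction tests are exactly the finite conjunctions of formulas $\chi\to\psi$ and $\chi\to\circ\psi$, with $\chi,\psi$ Boolean.*

**Proof.** Let $O$ express a contraction test, and use the notation of the previous proof. Condition $(G\div)$ only compares values with each other and with $0$ and $\infty$. So the test gives the same verdict on all rankings $\langle b,x,\lambda\rangle$ with $0<\lambda<\infty$, for fixed $b$ and $x$. When $\langle b\rangle\in\Phi_b$, the set $I_{b,x}$ is therefore $\Lambda\setminus\{0\}$ or $\{\infty\}$. In the first case $\Box_{b,x}q\equiv q$. In the second, $\Box_{b,x}$ expresses irrevocability.

If $O$ is not equivalent to a Boolean formula, (2) shows that some $\Box_{b,x}$ is proper. Call it $\Box$. It expresses irrevocability, and any two formulas that do so are equivalent. Item 1 is now Proposition 2.5.

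For item 2, suppose that $\circ\alpha\notin K$. Then $\Box\alpha\notin K$, so $\alpha\notin K\div\alpha$. Suppose next that $\circ\alpha\in K$. Either $\alpha\notin K$, and vacuity applies, or $\Box\alpha\in K$, and $E_K(\alpha)=\infty$. In both cases $K\div\alpha=K$.

For item 3, one direction follows from (2) and the equivalence
$$\chi\to\Box\psi\ \equiv\ (\chi\to\psi)\wedge(\chi\to\circ\psi).$$
Conversely, $\chi\to\psi$ expresses "$\psi\in K+\chi$", and $\chi\to\circ\psi$ expresses "$\psi$ is irrevocable in $K+(\chi\wedge\psi)$". Both are contraction tests. ∎

The necessary conditions found above are also sufficient.

**Proposition 5.4.** *Let $\Box_0q=q,\ \Box_1q,\dots,\Box_kq$ be T-boxes of a logic, with $\Box_{i+1}q\vdash\Box_iq$. Then its belief sets can be given entrenchments for which every $\Box_i$ is a threshold and $\Box_k$ expresses irrevocability.*

**Proof.** Let $E_K(\alpha)$ be the least $i\le k$ with $\Box_i\alpha\notin K$, or $\infty$ if there is none. Definition 2.4 shows that this is an entrenchment. Moreover $\Box_i\alpha\in K$ iff $E_K(\alpha)>i$. ∎

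So a logic admits entrenchments for which a non-Boolean formula expresses a test if and only if it defines a proper T-box. The modal logic **KT**, read as an **LFI**, is the basic example.

### 5.1. Consequences for AGM and AGM∘

In the original AGM theory, nothing non-Boolean can be expressed.

**Corollary 5.5.** *If a logic has a successful entrenchment-based contraction on all its belief sets, then every formula that expresses a contraction test is equivalent to a Boolean formula.*

**Proof.** Otherwise some T-box $\Box$ expresses irrevocability. The belief set $Cn(\{\Box q\})$ is non-trivial, as substituting $\top$ for $q$ shows. But the variable $q$ is irrevocable in it and is not a theorem. ∎

**Corollary 5.6.** *Consider a logic that contains **mbCciw** and in which $\vdash\alpha$ implies $\vdash\circ\alpha$.*

1. *It has an entrenchment-based AGM∘ contraction iff $q\wedge\circ q$ is a T-box.*
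2. *If it has one, and either $p\vdash\neg\neg p$ or $\circ\neg p\vdash\circ p$, then $p,\neg p\vdash\bot$.*

*In particular, **RCbr** has no entrenchment-based AGM∘ contraction.*

**Proof.** Put $\Box q=q\wedge\circ q$. For item 1, success and failure say that $\Box$ expresses irrevocability, so Lemma 5.1 applies. The converse follows from Proposition 5.4, arguing as for item 2 of Theorem 5.3.

For item 2, the axioms of **mbCciw** give $\neg q\equiv{\sim}\Box q$. Let $\gamma=p\wedge\neg p$. Then $\Box\gamma\vdash\Box p\wedge\neg p\vdash\bot$, so $\vdash\neg\gamma$, and hence $\vdash\Box\neg\gamma$. This gives both $\neg\neg\gamma\vdash\bot$ and $\vdash\circ\neg\gamma$. If $p\vdash\neg\neg p$, the former yields $\gamma\vdash\bot$. If $\circ\neg p\vdash\circ p$, the latter yields $\vdash\circ\gamma$, and again $\gamma\vdash\bot$.

Finally, in **RCbr** every theorem $\alpha$ is equivalent to $\neg\bot$. So $\neg\alpha\equiv\bot$ and $\vdash\circ\alpha$. Since **RCbr** is paraconsistent [6] and satisfies $p\vdash\neg\neg p$, item 2 applies. ∎

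The argument for item 2 is close to Béziau's [3]; related limits on replacement are studied in [5, 7].

**Remark 5.7.** This does not contradict the construction in [6], because the entrenchment postulates stated there are not satisfied by any non-trivial belief set. Read the ordering as a relation on all sentences, as their minimality postulate requires. Their dominance postulate makes $\beta$ maximal whenever $\circ\beta\in K$. Since $\vdash\circ\bot$, this gives $\top\le\bot$. But $\bot\notin K$ is minimal, so $\top$ is minimal too, and hence $\top\notin K$.

The obvious repair is to require $\beta\wedge\circ\beta\in K$. Corollary 5.6 shows that the repaired postulates cannot hold on all belief sets of **RCbr**, and identifies the logics in which they can.

## 6. Deciding triviality by means of the dual Ramsey theorem

We now give up Structurality, entrenchment, and the requirement that every theory be a belief set. Sentences are replaced by the elements of a Boolean algebra, and theories by filters. Definitions 2.1 and 2.2 and the notion of a contraction test carry over unchanged.

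**Definition 6.1.** A *model* consists of a Boolean algebra, a family $\mathbb K$ of proper filters closed under non-trivial expansions, and a contraction defined on the members of $\mathbb K$.

It *supports* a contraction test if, for every tuple $\vec a$, some element $O(\vec a)$ of the algebra belongs to exactly those $K\in\mathbb K$ for which the test holds of $K$ and $\vec a$.

Its *width* is the supremum of the numbers $N$ such that some $K\in\mathbb K$ is compatible with each of $N$ pairwise disjoint elements.

Width measures how ignorant the agent can be. Gärdenfors' non-triviality condition [10] is that it be at least $3$.

An *agent* on a set $X$ is a family of functions $c_B:\wp(X)\to\wp(X)$, indexed by the non-empty $B\subseteq X$, such that
$$c_B(S)\subseteq S,\qquad c_B(S)=B\cap S\ \text{ whenever }B\cap S\ne\emptyset.$$
It determines a model over $\wp(X)$. The belief sets are the principal filters, identified with their generators $B$, and
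$$B\div S:=B\cup c_B(X\setminus S),\qquad\text{so that}\qquad B*S=c_B(S).$$
An agent supports a test exactly when the following holds for all $B$ and all tuples of subsets of $X$:

**(Loc)** The test holds at $B$ iff it holds at $\{b\}$ for every $b\in B$.

Conditions of this kind are familiar from the study of triviality; compare [19].

**Lemma 6.2.** *In a model, let $K\in\mathbb K$ be compatible with every cell of a partition $(e_y)_{y\in Y}$. Then*
$$c_B(S):=\{y\in Y: e_y\text{ is compatible with }(K+e_B)*e_S\}$$
*defines an agent on $Y$, called a* restriction *of the model. It supports every test that the model supports. It is successful, or entrenchment-based, whenever the model is.*

**Proof.** Write $K_B=K+e_B$. Clearly $c_B(S)\subseteq S$. If $S$ meets $B$, vacuity gives $K_B*e_S=K_{B\cap S}$, so $c_B(S)=B\cap S$.

Inclusion and recovery give $K_B\div a=K_B\cap(K_B*{\sim}a)$. Hence
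$$e_T\in K_B\div e_S\quad\text{iff}\quad B\cup c_B(Y\setminus S)\subseteq T.$$
Also $K_B+e_S=K_{B\cap S}$. So a test holds of $B$ and $(S_i)$ in the agent iff it holds of $K_B$ and $(e_{S_i})$ in the model. Since $K_B=\bigcap_{b\in B}K_{\{b\}}$, a supported test satisfies (Loc).

If the model is successful and $S\ne\emptyset$, then $K_B*e_S$ is proper, so $c_B(S)\neq\emptyset$. This is success for the agent.

If the model is entrenchment-based, so is the agent, with the entrenchments $T\mapsto E_{K_B}(e_T)$. ∎

For an entrenchment-based agent on a finite set, $(G\div)$ says that $c_B(S)$ consists of the points of $S$ of least rank if that rank is below $\infty$, and is empty otherwise.

Write $[m]=\{1,\dots,m\}$ and $\mathbb N=\{1,2,\dots\}$. Consider four rules for choosing from a non-empty set $S\subseteq\mathbb N$:

| Rule | Points chosen |
|---|---|
| none | $\emptyset$ |
| least | $\{\min S\}$ |
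| initial | $\{x\in S:[x]\subseteq S\}$ |
| all | $S$ |

**Definition 6.3.** A *canonical agent* on $[m]$ or $\mathbb N$ is given by a pair of rules, the second of which is not *initial*. For non-empty $S$ disjoint from $B$, the set $c_B(S)$ is given by the first rule if $1\in S$, and by the second if $1\notin S$.

There are twelve pairs of rules. As in iterable AGM functions [2], the treatment of disbelieved inputs does not depend on the current beliefs.

On a set with at least four points, the successful canonical agents are the six that do not use *none*. The entrenchment-based ones are the following five.

| Rules | Rank of $x\notin B$ |
|---|---|
| (none, none) | $\infty$ |
| (least, none) | $1$ if $x=1$, otherwise $\infty$ |
| (least, least) | $x$ |
| (least, all) | $\min\{x,2\}$ |
| (all, all) | $1$ |

To see that there are no others, take $B=\{4\}$ and consider $c_B(\{1,2,3\})$. If the first rule is *none*, all three ranks are $\infty$, so the second rule is *none*. If it is *all* or *initial*, the three ranks are equal and below $\infty$. This forces the second rule to be *all*, and it excludes *initial*, which chooses only $1$ from $\{1,3\}$. The last three agents in the table are both successful and entrenchment-based.

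A surjection $g$ from $[N]$ or $\mathbb N$ onto $[k]$ is *rigid* if $\min g^{-1}(1)<\dots<\min g^{-1}(k)$. We use the following result.

**Dual Ramsey Theorem** (Graham and Rothschild [13]). *For all $k\le l$ and $r$ there is $N$ with this property: for every colouring of the rigid surjections $[N]\to[k]$ with $r$ colours, there is a rigid surjection $g:[N]\to[l]$ such that all composites $hg$, with $h:[l]\to[k]$ a rigid surjection, have the same colour.*

**Theorem 6.4.** *For every $n\geq2$ there is a number $N(n)$ such that the following are equivalent for every $n$-ary contraction test:*

- *(a) it is supported by some model of width at least $N(n)$;*
- *(b) it is supported by one of the twelve canonical agents on $[2^n]$;*
- *(c) it is supported by one of the twelve canonical agents on $\mathbb N$.*

*The equivalence remains true if models and agents are required to be successful (six agents), entrenchment-based (five), or both (three). In each case it is decidable whether a given test has models of unbounded width.*

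Unary tests are covered by adding a dummy argument.

**Proof.** Put $m=2^n$ and $l=3m$. Let $N(n)$ be the number $N$ given by the Dual Ramsey Theorem for $k=4$, this $l$, and $r=16^{16}$.

**(a) ⇒ (b).** We pass to restrictions three times. By Lemma 6.2, support for the test is preserved, as are success and being entrenchment-based.

*Step 1: a homogeneous agent.* Take a belief set compatible with $N$ disjoint elements, and enlarge one of them to obtain a partition. Restriction gives an agent $c$ on $[N]$. Colour each rigid surjection $h:[N]\to[4]$ by the function
$$S\longmapsto h\big[c_{h^{-1}(4)}(h^{-1}S)\big]\qquad(S\subseteq[4]).$$
Choose $g:[N]\to[l]$ as in the Dual Ramsey Theorem. Restrict to the partition into the fibres of $g$, with $K$ generated by all of $[N]$. Call the resulting agent on $[l]$ again $c$. For this agent, all rigid surjections $[l]\to[4]$ have the same colour.

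Consider a partition of $[l]$ into non-empty sets $U,V,R,B$, where $\min B$ is the largest of the four minima. By homogeneity, the truth value of
$$\text{“}c_B(U\cup V)\text{ meets }U\text{”}$$
depends only on the relative order of $\min U,\min V,\min R$. We denote it by listing the letters in that order. For example, $[VRU]$ is its value when $\min V<\min R<\min U$.

*Step 2: relations among the six values.* Take $B=\{l\}$. When $U\cup V=\{2,3,4\}$, the choices $U=\{4\}$ and $U=\{2,4\}$ show that
$$[RVU]\Rightarrow[RUV].$$
When $U\cup V=\{1,2,3,5\}$, we have $\min R=4$ and the following orders.

| $U$ | $\{5\}$ | $\{2,5\}$, $\{2\}$ or $\{3\}$ | $\{1,3\}$ | $\{1,2,3\}$ |
|---|---|---|---|---|
| order | $VRU$ | $VUR$ | $UVR$ | $URV$ |

The set $c_B(\{1,2,3,5\})$ is fixed, and it meets a union iff it meets one of its terms. From $\{5\}\subseteq\{2,5\}$, $\{3\}\subseteq\{1,3\}$ and $\{1,2,3\}=\{1,3\}\cup\{2\}$ we get
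$$[VRU]\Rightarrow[VUR]\Rightarrow[UVR]\Leftrightarrow[URV].$$

Let the first rule be *none*, *least*, *initial* or *all* according as $0$, $1$, $2$ or $3$ of the values $[UVR],[VUR],[VRU]$ are true. Let the second rule be *none*, *least* or *all* according as $0$, $1$ or $2$ of the values $[RUV],[RVU]$ are true.

*Step 3: a canonical agent.* Restrict once more, with $K$ generated by $\{2m+1,\dots,3m\}$ and with cells
$$C_i=\{2i-1,\ 2i,\ 2m+i\}\qquad(i\in[m]).$$
Call the resulting agent $c'$. Let $A,S\subseteq[m]$ be non-empty and disjoint, and let $x\in S$. Put $C_S=\bigcup_{i\in S}C_i$ and $B=\{2m+i:i\in A\}$. By definition,
$$x\in c'_A(S)\quad\text{iff}\quad c_B(C_S)\text{ meets }C_x.$$
Let $R=[l]\setminus(C_S\cup B)$ and $s=\min([m]\setminus S)$. Then $\min R=2s-1$, while $\min B>2m$.

If $|S|\ge2$, take $U=C_x$ and $V=C_S\setminus C_x$. The minima of $U,V,R$ are ordered as the numbers $x$, $\min(S\setminus\{x\})$, $s$. So the truth value of $x\in c'_A(S)$ is as follows.

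| Case | Value |
|---|---|
| $1\notin S$ and $x=\min S$ | $[RUV]$ |
| $1\notin S$ and $x>\min S$ | $[RVU]$ |
| $x=1$ | $[UVR]$, which equals $[URV]$ |
| $1\in S$ and $1<x<s$ | $[VUR]$ |
| $1\in S$ and $x>s$ | $[VRU]$ |

If $S=\{x\}$, split $C_x$ into $\{2x-1\}$ and $\{2x,2m+x\}$. The value is then $[RUV]\vee[RVU]=[RUV]$ for $x\ne1$, and $[UVR]\vee[VUR]=[UVR]$ for $x=1$.

In every case this agrees with the rules chosen in Step 2. Hence $c'$ is a canonical agent on $[m]$, and it supports the test.

**(b) ⇒ (c).** Fix a pair of rules, and let $g$ be a rigid surjection onto $[k]$. For $S\subsetneq[k]$, we have $1\in g^{-1}S$ iff $1\in S$, and $g$ maps the points that a rule chooses from $g^{-1}S$ onto those that it chooses from $S$. For *initial*, this holds because the points below $\min g^{-1}(s)$ are mapped onto $[s-1]$, where $s=\min([k]\setminus S)$. Consequently, for all $B$ and $S$,
$$g\big[c_B(g^{-1}S)\big]=c_{g[B]}(S),\qquad g[B\cap g^{-1}S]=g[B]\cap S.$$
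So a test holds of $B$ and $(g^{-1}S_i)$ iff it holds of $g[B]$ and $(S_i)$.

Applying this to a rigid surjection $[m]\to[k]$ shows that (Loc) on $[m]$ implies (Loc) on $[k]$ for every $k\le m$. Every $n$-tuple of subsets of $\mathbb N$ has the form $(g^{-1}S_i)$ for a rigid surjection $g:\mathbb N\to[k]$ with $k\le2^n$. Hence (Loc) holds on $\mathbb N$.

**(c) ⇒ (a).** An agent on $\mathbb N$ has infinite width.

Since $m\ge4$, the same pairs of rules are successful, or entrenchment-based, on $[m]$ and on $\mathbb N$. Finally, (b) is a finite check. ∎

The canonical agents are closed under contraction and non-trivial revision. So the theorem is unchanged if these closure conditions are added to Definition 6.1.

### 6.1. Applications, Connections and Examples

**Example 6.5.** For the Ramsey test, (Loc) says that $c_B(S)=\bigcup_{b\in B}c_{\{b\}}(S)$. Take $S=\{1,2\}$. The choices $B=\{1,4\}$ and $B=\{2,4\}$ force $c_{\{4\}}(S)=\emptyset$. The same argument applies to $S=\{2,3\}$. So the only canonical agent that can support the test is (none, none), for which every belief is irrevocable.

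This recovers Gärdenfors' theorem for our models, with $N(2)$ in place of his bound $3$. Theorem 6.4 covers all tests, but does not give sharp bounds for particular ones.

**Example 6.6.** In a canonical agent, the counterfactual test holds of $B$ and $(S,T)$ iff $B\cap S=\emptyset$ and the points chosen from $S$ by the rules lie in $T$. This satisfies (Loc), so all twelve agents support the test. Compare the consistency result of [17].

The setting of Section 5 is much more restrictive. Suppose that the counterfactual test is expressed in a logic with an entrenchment-based contraction. For $b=(0,1)$ and $x=(1,0)$, condition $(G\div)$ gives $I_{b,x}=\{\infty\}$. Let $\gamma,\delta\in K$ with $E_K(\gamma)<E_K(\delta)$. The test holds of $\alpha={\sim}(\gamma\wedge\delta)$ and $\beta=\delta$. Here $m_b(\alpha,\beta)\in K$ and ${\sim}m_x(\alpha,\beta)\equiv\delta$, so (1) gives $E_K(\delta)=\infty$. Thus all revocable beliefs of $K$ are equally entrenched.

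**Remarks 6.7.** (1) Structurality cannot be dropped in Section 5. The agent (least, least) on $[4]$ is entrenchment-based, has every proper filter as a belief set, and supports the counterfactual test. Yet $B=\{4\}$ has three levels of revocable beliefs.

(2) Nor can entrenchment be dropped. In Lewis's conditional logic **VC** [15], put $K\div\alpha=K$ if $\alpha\notin K$, and otherwise
$$K\div\alpha=\{\beta\in K:({\sim}\alpha>\beta)\in K\}.$$
This is a contraction. Irrevocability is expressed by $\Box q=({\sim}q>\bot)$, and the counterfactual test by ${\sim}p\wedge(p>q)$.

The latter formula does not have the form given in Theorem 5.3. Indeed, the truth of $\chi\to\Box\psi$ at a world depends only on that world and on which worlds are accessible from it, whereas $p>q$ also depends on how those worlds are ordered.

## 7. Conclusion

For the **LFI**s, our results give an independent justification of the epistemic reading of consistency. Suppose that a structural logic has an entrenchment-based contraction on all its theories and expresses, through a test, anything beyond Boolean beliefs. Then it already defines a consistency operator and a paraconsistent negation, and its contraction is an AGM∘ contraction. The price is that strong acceptance must obey **KT**, which rules out two symmetries built into **RCbr**. As to the strength of beliefs, the degrees that can be expressed in this setting are thresholds, and they form a chain of consistency operators.

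For Belief Revision, the question of which tests force bounded width no longer needs a separate argument for each test. It reduces to checking twelve finite agents.

Two kinds of test lie outside our framework: those that quantify over all sentences, and those that depend on several successive contractions. It also remains open which connectives can be expressed when entrenchment is only partially ordered, where Remarks 6.7(2) suggests that counterfactual conditionals will appear.
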